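# Out-of-time-order Correlators Are Nearly as Hard as Tomography for Experiments with Limited Coherence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cotler, Schuster and Mohseni showed that reconstructing an out-of-time-order correlator (OTOC) of an unknown unitary in dimension $d=2^n$ from time-ordered measurements can require $\Omega(d^{1/4})$ queries. We show that in the model of their proof the exponent can be raised arbitrarily close to $2$, the exponent of full tomography. For fixed $m\ge2$, the $2m$-point OTOC of two single-qubit Pauli operators in the all-zero state can be estimated to constant error with $O(1)$ queries if time can be reversed. If only forward queries are available, and the system is measured after each one, then $\Omega(d^{2-2/m})$ queries are needed in the worst case and $O(d^{2-1/(m-1)})$ suffice. The lower bound allows adaptivity, unlimited ancillas, and joint measurements of stored outputs. It loses at most a factor $h^3$ if each run may use $h$ queries coherently. With no limit on coherence we obtain $\Omega(d)$, which is tight for the four-point OTOC.

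## I. Introduction

An experiment that can reverse time measures an OTOC with a few applications of the evolution $U$ and its inverse. Correlators with up to eight operators have been measured this way [2]. Without reversal, OTOCs can be reconstructed from forward evolution and randomized measurements [3–5], at a cost that grows with the dimension $d$.

Cotler, Schuster and Mohseni [1] proved that some such growth is unavoidable, with a lower bound of $\Omega(d^{1/4})$ queries. At the other extreme, $O(d^2)$ prepare-and-measure queries determine $U$ to constant error in diamond norm [6]. This is enough to predict every experiment with a constant number of queries to $U$ and $U^\dagger$. The largest possible advantage of such an experiment therefore has an exponent between $1/4$ and $2$.

We show that this exponent is $2$. The standard $2m$-point OTOC costs $d^{2-\Theta(1/m)}$ time-ordered queries in the model analyzed in [1]. For $m=n$, estimating this one number costs as much as learning all of $U$, up to factors polynomial in $n$. Ref. [1] also asked to what extent ancillas and quantum memory can replace time reversal. Our bound holds with any amount of either, provided that stored outputs are not fed into later queries. It weakens only polynomially with the number of queries that are used coherently.

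Several related separations have appeared since [1]. Ref. [7] gives a superpolynomial advantage of time reversal over experiments with quantum memory. Refs. [8, 9] prove lower bounds without inverses for amplitude estimation and Hamiltonian testing. Ref. [10] limits the number of coherent queries per run, as we do, and obtains a $2^{\Omega(n)}$ bound for multi-time correlators longer than a run. Bounds of order $d^2$ are known for implementing $U^\dagger$ [11] and for estimating all Pauli OTOCs at once without quantum memory [12], but neither constrains the estimation of a single correlator. We know of no published lower bound for a single OTOC that is superlinear in $d$.

Section II recalls the correlators, and Section III defines the experiments. Section IV states the results and outlines the argument. Section V discusses its limits. The proofs are in the Appendices.

## II. Review of higher-order OTOCs

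Let $U$ act on $n$ qubits. Put $B=\sigma_x^1$, $M=\sigma_z^n$ and $B_U=U^\dagger BU$, and let $|\mathbf 0\rangle$ be the all-zero state. The $2m$-point OTOC is
$$C_m(U)=\langle\mathbf 0|(B_UM)^m|\mathbf 0\rangle=\langle\mathbf 0|B_UMB_U\cdots MB_U|\mathbf 0\rangle .\tag{1}$$
The last word is a palindrome, so $C_m$ is real.

The case $m=2$ is a single echo: evolve, flip a qubit, evolve back, and measure another qubit. The case $m=4$ has the form of the second-order OTOC of [2]. We use only that $B$ and $M$ are traceless Hermitian unitaries with $M|\mathbf 0\rangle=|\mathbf 0\rangle$.

An experiment *estimates* $C_m$ if, for every $U$, its output is within $1/3$ of $C_m(U)$ with probability at least $2/3$.

## III. Time-ordered experiments with limited coherence

We enlarge the learning trees of [1] as follows.

**Definition 1 (Time-ordered experiment of coherence $h$).** The experiment is a rooted tree, possibly chosen at random, together with a quantum archive that is initially empty. At each vertex the experimentalist performs a *run*:

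- Prepare fresh registers of any size, and apply to them a circuit containing at most $h$ queries to $U$ or controlled-$U$.
- Move these registers into the archive.
- Apply any quantum instrument to the whole archive. The outcome selects the next vertex.

The cost $T$ is the largest number of queries on a root-to-leaf path.

The proof in [1] takes the operations between successive queries to have rank-one Kraus operators. This is a special case of $h=1$. General intermediate operations, which the main text of [1] allows, can carry coherence through arbitrarily many queries. They are covered by $h=\infty$, which includes every quantum algorithm with forward access to $U$.

## IV. Tomographic hardness of OTOCs

Throughout, $n$ is sufficiently large, $2\le m\le n$, and implied constants are absolute.

**Theorem 1 (Easiness with time reversal).** *With access to $U$ and $U^\dagger$, one can estimate $C_m$ with $O(m)$ queries and no ancillas.*

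*Proof.* This is the usual echo protocol. Apply to $|\mathbf 0\rangle$ the half of the palindrome (1) to the right of its middle letter, and then measure the middle letter. This takes $m$ queries and gives a $\pm1$ outcome with mean $C_m$. Repeat a constant number of times. ∎

Our main result is the following.

**Theorem 2 (Hardness with time-ordered experiments).** *For every $1\le h\le\infty$, a time-ordered experiment of coherence $h$ that estimates $C_m$ has cost*
$$T=\Omega\left(\frac dm\,\max\left\{1,\frac{d}{mh^3}\right\}^{1-2/m}\right).$$

There is little room to improve it at $h=1$.

**Theorem 3 (Reconstruction from forward evolution).** *A nonadaptive, ancilla-free experiment that measures the system after each query estimates $C_m$ with cost $O(m\,d^{2-1/(m-1)})$.*

For $h=1$ the three theorems give:

| Order | With reversal | Time-ordered, lower bound | Time-ordered, upper bound |
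|---|---|---|---|
| $m=2$ | $O(1)$ | $\Omega(d)$ | $O(d)$ |
| $m=4$ | $O(1)$ | $\Omega(d^{3/2})$ | $O(d^{5/3})$ |
| fixed $m$ | $O(1)$ | $\Omega(d^{2-2/m})$ | $O(d^{2-1/(m-1)})$ |
| $m=n$ | $O(n)$ | $\Omega(d^2/n^2)$ | $O(nd^2)$ |

The first row holds for every $h$. In the third row the constants depend on $m$.

The proof of Theorem 2 has three steps.

First, we embed in $C_m$ the amplitude
$$F=\langle1|V_1W_1^\dagger\cdots V_qW_q^\dagger|1\rangle,\qquad q=m-1,\tag{2}$$
where a forward query gives access only to the $N\times N$ unitaries $V_i,W_i$, and $N\approx d/2m$. This chain resembles $k$-fold Forrelation [13]. Using Kilian's randomization of matrix products [14], we turn a worst-case estimator into a sign $Z$ with $|\mathbb E[ZF]|=\Omega(1/N)$ for independent Haar-random blocks. It remains to bound this one correlation.

Second, we purify the Haar averages, as in recording-oracle methods [15, 16]. The state is then a polynomial in the entries of the blocks, and it decomposes over Young diagrams. If these have at most $r$ rows, each additional pair $V_iW_i^\dagger$ multiplies our bound on the squared correlation by $O(r/N+T/N^2)$. We prove this with a tensor product of positive potentials, an idea familiar from parallel repetition of quantum interactive proofs [17].

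Third, we show that experiments of coherence $h$ essentially never produce more than $O(\sqrt{h^3T})$ rows in the parameter range we need. Only this step uses the limit on coherence.

## V. Discussion

In the model analyzed in [1], constantly many queries with time reversal can be worth $d^{2-\gamma}$ time-ordered queries for any $\gamma>0$. They are never worth more than $O(d^2)$. In particular, no improvement of randomized-measurement or shadow protocols with one query per run can beat tomography by a fixed power of $d$ at all orders.

Some questions remain. For $m\ge3$ we have not closed the gap between the exponents $2-2/m$ and $2-1/(m-1)$, and the power of $h$ is probably not optimal. Our hard unitaries are built from Haar-random blocks, as in [1], so the results do not address local Hamiltonians. They also concern a pure initial state.

We do not expect a nearly quadratic bound at $h=\infty$, because diagrams with many rows are a real resource. Antisymmetrizing $d-1$ queries implements $\overline U$ [18], and $U^{\mathsf T}$ costs $\Theta(d\log d)$ queries [19]. The complex conjugate of an echo uses only these two operations. For long coherent experiments with no ancillas, the complexity at higher orders is left open.

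## Appendix A: Technical Preliminaries

### 1. Polynomials in matrix entries

The *content* of the box in row $i$ and column $j$ of a Young diagram is $c=j-i$. Write $(N)_\lambda=\prod(N+c)$, with the product over the boxes of $\lambda$.

On polynomials in the entries of an $N'\times N$ matrix $W$, let $\|\cdot\|_{\rm F}$ be the Fock norm. It is defined by $\|1\|_{\rm F}=1$ and by requiring $\partial_{ab}=\partial/\partial W_{ab}$ to be adjoint to multiplication by $W_{ab}$. When $N'=N$, unmarked norms and inner products refer to $L^2(U(N))$ with Haar measure. Polynomials may take values in an auxiliary Hilbert space.

For a vector of polynomials $\Psi=(\Psi_x)$, define
$$(\mathbf W^{\mathsf T}\Psi)_e=\sum_xW_{xe}\Psi_x,\qquad E_{xz}=\sum_eW_{xe}\partial_{ze},\qquad (L\Psi)_z=\sum_xE_{xz}\Psi_x .$$
The product rule gives
$$\|\mathbf W^{\mathsf T}\Psi\|_{\rm F}^2=\langle\Psi,(N+L)\Psi\rangle_{\rm F}.\tag{3}$$

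We use four standard facts.

**(F1)** [20] Under the row and column actions of $U(N')\times U(N)$, the polynomials split into inequivalent irreducible spaces $\mathcal H_\lambda$ of degree $|\lambda|$. Each is the tensor product of a row representation and a column representation of shape $\lambda$. Suppose the rows of $W$ are divided into two groups. By the Littlewood–Richardson rule, the product of a polynomial of shape $\lambda$ in one group and one of shape $\omega$ in the other involves only shapes with at most $\mathrm{rows}(\lambda)+\mathrm{rows}(\omega)$ rows.

**(F2)** (Pieri's rule and the Casimir eigenvalues [20].) On vectors with entries in $\mathcal H_\lambda$, the operator $L$ is self-adjoint. Its eigenvalues are contents of boxes that can be added to $\lambda$, so they are at least $-\mathrm{rows}(\lambda)$. The map $\mathbf W^{\mathsf T}$ sends each eigenspace to vectors whose entries have the corresponding enlarged shape.

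**(F3)** [21] If $N'=N$ and $f\in\mathcal H_\lambda$, then $\|f\|_{\rm F}^2=(N)_\lambda\|f\|^2$.

**(F4)** (Capelli eigenvalues [22].) For $f\in\mathcal H_\lambda$, summing over $p$-element sets $I,J$,
$$\sum_{I,J}\|\det(\partial_{IJ})f\|_{\rm F}^2=\|f\|_{\rm F}^2\sum_{i_1<\dots<i_p}\ \prod_{j=1}^p(\lambda_{i_j}+p-j).$$

### 2. Multiplication operators and their adjoints

Let $\mathcal H\subset L^2(U(N))$ be the closure of the polynomials in $W$, and let $\Pi$ be the projection onto it. On $\mathcal H$, the adjoint of multiplication by $W_{ab}$ is $W_{ab}^*=\Pi\,\overline{W}_{ab}$. These are Toeplitz operators on a Hardy space [23]. We derive the identities we need.

A query is the isometry $(\mathbf W\Psi)_a=\sum_bW_{ab}\Psi_b$. The map $\mathbf W^{\mathsf T}$ is also an isometry. The projections onto the complements of their ranges have entries
$$P_{ac}=\delta_{ac}-\sum_bW_{ab}W_{cb}^*,\qquad R_{be}=\delta_{be}-\sum_aW_{ab}W_{ae}^* .$$
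Since $P_{ac}$ commutes with the column action, it acts only on the row factor of each $\mathcal H_\lambda$. Likewise $R_{be}$ acts only on the column factor. The operator
$$\kappa=\sum_aP_{aa}=\sum_bR_{bb}=N-\sum_{a,b}W_{ab}W_{ab}^*$$
is a scalar on each $\mathcal H_\lambda$. We write $(P^{\mathsf T})_{ac}=P_{ca}$, and similarly for $R$.

Fix integers $1\le r\le N/4$ and $1\le T\le N^2/4$, and put $\varepsilon=T/N^2$. A shape is *good* if it has at most $r$ rows and at most $T$ boxes.

**Lemma 1.** *On good shapes:*

*(a) $N/2\le N-2T/N\le\kappa\le N$.*

*(b) $[W_{ce}^*,W_{ab}]=\kappa^{-1}P_{ac}R_{be}$.*

*(c) $P^{\mathsf T}=\kappa(N+L)^{-1}$. Moreover $0\preceq P^{\mathsf T}\preceq2$ and $0\preceq R^{\mathsf T}\preceq2$.*

*Proof.* (a) Let $\Lambda$ act as $(N)_\lambda$ on $\mathcal H_\lambda$. By (F3), $W_{ab}^*=\Lambda\partial_{ab}\Lambda^{-1}$. A derivative removes one box, whose content exceeds $-r$. So for $f\in\mathcal H_\lambda$,
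$$\sum_{a,b}\|W_{ab}^*f\|^2\le\frac{\sum_{a,b}\|\partial_{ab}f\|_{\rm F}^2}{(N-r)(N)_\lambda}=\frac{|\lambda|}{N-r}\|f\|^2 .$$

(b) Define $\Gamma(|a\rangle\otimes|b\rangle\otimes f)=(1-\Pi)\overline W_{ab}f$. The commutator is the $(ab,ce)$ entry of $\Gamma^*\Gamma$.

By Pieri's rule, multiplication by $\overline W_{ab}$ lowers one coordinate of the highest weight $\lambda$ by one. The only non-polynomial result is $(\lambda_1,\dots,\lambda_{N-1},-1)$, which occurs when $\lambda_N=0$. Different $\lambda$ therefore have orthogonal images. For fixed $\lambda$, the map $\Gamma$ is equivariant, its domain is multiplicity-free, and its image lies in one irreducible space. Schur's lemma gives $\Gamma^*\Gamma=\gamma P_0\otimes R_0$, where $P_0$ and $R_0$ project onto irreducible summands on the row and column sides.

Summing over $b=e$ gives $P=\gamma\big(\sum_b(R_0)_{bb}\big)P_0$, and the bracket is a scalar. Both $P$ and $P_0$ are projections, and $P\neq0$ by (a). Hence $P=P_0$. In the same way $R=R_0$, and then $\gamma\kappa=1$.

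(c) The operator $E_{xz}$ is a complexified generator of left translations. It commutes with $\Pi$ and satisfies $E_{xz}\overline W_{ab}=-\delta_{ax}\overline W_{zb}$. Thus
$$\sum_xE_{xz}(\overline W_{xe}f)=-N\overline W_{ze}f+\partial_{ze}f.$$
Applying $\Pi$ gives $\sum_x(N\delta_{xz}+E_{xz})W_{xe}^*=\partial_{ze}$. Together with $[E_{yz},W_{xe}]=\delta_{xz}W_{ye}$, this yields
$$\sum_y(N\delta_{yz}+E_{yz})P_{xy}=N\delta_{xz}+E_{xz}-\sum_eW_{xe}\partial_{ze}-\delta_{xz}\sum_{y,e}W_{ye}W_{ye}^*=\kappa\,\delta_{xz}.$$
So $(N+L)P^{\mathsf T}=\kappa$. The bounds on $P^{\mathsf T}$ follow from $L\succeq-r$. Those on $R^{\mathsf T}$ follow by transposing $W$. ∎

We also need an identity for the effect of one query. Let $S,S'$ be linear combinations of the $W^*_{ce}$, with coefficients that act neither on $\mathcal H$ nor on the query index. The $W_{ce}^*$ commute with one another, so $\mathbf W^*[S,\mathbf W]=0$. Therefore
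$$\langle S\mathbf W\Psi,S'\mathbf W\Psi'\rangle=\langle S\Psi,S'\Psi'\rangle+\langle[S,\mathbf W]\Psi,[S',\mathbf W]\Psi'\rangle.\tag{4}$$

### 3. Purified experiments

A *block experiment* is an experiment as in Definition 1 whose oracle is
$$V_1\oplus W_1\oplus\dots\oplus V_q\oplus W_q\oplus 1,$$
with independent Haar-random $V_i,W_i\in U(N)$ and an identity block of any size. Its tree is deterministic, and it outputs $Z\in\{\pm1\}$.

Pad every path to exactly $T$ queries. Record all outcomes in orthogonal states, and keep the environments of all instruments in the archive. The experiment is then a sequence of fixed isometries and $T$ queries.

Let $\Psi_s$ be the state after $s$ queries. As a function of the blocks it is a polynomial of degree at most $s$, and we regard it as a unit vector with entries in $\mathcal H^{\otimes2q}$. Let $G$ project onto good shapes in all $2q$ factors, and put
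$$\beta=\max_{s\le T}\|(1-G)\Psi_s\|.$$

## Appendix B: Main proofs

Set $q=m-1$ and $N=\lfloor d/2m\rfloor-2$, so that $N\ge d/3m$. Theorem 2 follows from three propositions, proved in the subsections below.

**Proposition 1.** *If an experiment of coherence $h$ and cost $T$ estimates $C_m$, then some block experiment of coherence $h$ and cost at most $T$ has $|\mathbb E[ZF]|\ge1/(7N)$.*

**Proposition 2.** *For $1\le r\le N/4$, every block experiment of cost $T\le N^2/4$ satisfies*
$$|\mathbb E[ZF]|^2\le\frac{80\varepsilon}{N}\left(\frac{12r}N+64\varepsilon\right)^{q-1}+N^{7q}\beta .$$

**Proposition 3.** *Let $p\ge1$ be an integer with $r=12h^2p\le N/4$. Every block experiment of coherence $h$ and cost $T$ satisfies*
$$\beta^2\le2qT\,3^{-p}e^{27T/(hp)}.$$

*Proof of Theorem 2.* Proposition 1 gives $|\mathbb E[ZF]|^2\ge1/(49N^2)$.

Suppose first that $T\le10^{-4}N$, and take $r=T$. Then $\beta=0$, and Proposition 2 gives the upper bound $0.008/N^2$, a contradiction. So $T>10^{-4}N$ for every $h$.

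Now let $h^3\le N$ and put $\rho=(h^3/N)^{1/m}\le1$. Suppose that
$$T\le10^{-7}N(N/h^3)^{1-2/m}=10^{-7}N\rho^{-(q-1)} .$$
Then $h^3\varepsilon\le10^{-7}\rho^2$. Choose $p=\lceil\sqrt{54T/h}\,\rceil$. Since $T>10^{-4}N$, we have $N^{1/3}/14\le p\le8\sqrt{T/h}$. It follows that
$$r=12h^2p\le96N\sqrt{h^3\varepsilon}\le N\rho/32,\qquad 12r/N+64\varepsilon\le\rho .$$
The first term in Proposition 2 is therefore at most $8\cdot10^{-6}/N^2$.

Proposition 3 gives $\beta^2\le2qTe^{-p/2}$. Since $p$ is exponential in $n$ and $N^{7q}\le2^{7n^2}$, the second term is $o(N^{-2})$. This is again a contradiction.

Hence $T\ge10^{-7}N\max\{1,N/h^3\}^{1-2/m}$. ∎

### 1. From estimation to correlation

*Proof of Proposition 1.*

**Embedding the chain.** Write $\mathbb C^d$ as a direct sum of $2m$ sites $\mathbb C^{N+2}$, labelled $0,\dots,2q+1$, and a remainder of even dimension. Define two reflections:

- $B_0$ exchanges sites $2i$ and $2i+1$ for $0\le i\le q$.
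- $M_0$ exchanges sites $2i-1$ and $2i$ for $1\le i\le q$, and exchanges sites $0$ and $2q+1$.

On the remainder, let both be any traceless reflection.

Fix a unit vector $e\in\mathbb C^{N+2}$ and put $w=(|0\rangle+|2q+1\rangle)\otimes e/\sqrt2$. Since $M_0w=w$, there are fixed unitaries $S_1,S_2$ with
$$S_1MS_1^\dagger=M_0,\qquad S_1|\mathbf 0\rangle=w,\qquad S_2^\dagger BS_2=B_0 .$$

Given $V_i',W_i'\in U(N+2)$, let $D$ act as $V_i'$ on site $2i-1$, as $W_i'$ on site $2i$, and trivially elsewhere. For $U=S_2DS_1$,
$$C_m(U)=\langle w|B_0(DM_0D^\dagger B_0)^q|w\rangle .$$
The operator here carries site $2q+1$ to site $0$, applying $J=V_1'W_1'^\dagger\cdots V_q'W_q'^\dagger$. It carries site $0$ to site $2q+1$, applying $J^\dagger$. So $C_m(U)=\mathrm{Re}\langle e|J|e\rangle$.

**Randomizing the instance.** Given $V_i,W_i\in U(N)$, draw $u$ uniformly from $[-1,1]$ and set
$$a=\frac{|1\rangle+|N+1\rangle}{\sqrt2},\qquad b=\frac{|1\rangle+u|N+1\rangle+\sqrt{1-u^2}\,|N+2\rangle}{\sqrt2}.$$
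Draw $g_0,\dots,g_q,k_1,\dots,k_q$ independently and uniformly from $U(N+2)$, subject to $g_0a=e$ and $g_qb=e$. Put
$$V_i'=g_{i-1}(V_i\oplus1_2)k_i,\qquad W_i'=g_i(W_i\oplus1_2)k_i .$$
A query to $U$ costs one block query, and $\langle e|J|e\rangle=(F+u)/2$.

Fix $u$ and the blocks $V_i,W_i$. Revealing $k_1,g_1,k_2,\dots,k_q$ in turn shows that $V_1',W_1',\dots,V_q'$ are independent Haar unitaries, independent of $g_0,g_q$ and hence of $J$. Together with $J$ they determine $W_q'$. The law of $J$ is invariant under left and right multiplication by the stabilizer of $e$. These multiplications act transitively on the unitaries with a given value of $\langle e|J|e\rangle$. So the law of $U$ depends only on $F+u$.

Run the estimator on $U$, and let $Z=1$ if its output is positive and $Z=-1$ otherwise. Then $\mathbb E[Z\mid u,V_i,W_i]=\varphi(F+u)$ for a function $\varphi$ with $|\varphi|\le1$. By correctness, $\pm\varphi(z)\ge1/3$ whenever $\pm\mathrm{Re}\,z>2/3$.

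**Extracting the correlation.** Write $F=\xi+i\upsilon$, and let
$$I(\xi)=\int_{-1+\xi}^{1+\xi}\varphi(v+i\upsilon)\,dv.$$
Since $F$ is an entry of a Haar unitary, its law is invariant under $\xi\mapsto-\xi$. Hence
$$\mathbb E[Z\xi]=\tfrac14\,\mathbb E\big[\,|\xi|\,\big(I(|\xi|)-I(-|\xi|)\big)\big].$$
The difference of integrals is an integral over $[1-|\xi|,1+|\xi|]$ minus one over $[-1-|\xi|,-1+|\xi|]$. It is at least $4|\xi|/3$ if $|\xi|<1/3$, and always at least $-4|\xi|$. Using $\mathbb E\xi^2=1/(2N)$ and $\mathbb E\xi^4\le2/N^2$,
$$\mathbb E[Z\xi]\ge\tfrac13\mathbb E\xi^2-\tfrac43\mathbb E\big[\xi^2;|\xi|\ge\tfrac13\big]\ge\frac1{6N}-\frac{24}{N^2}\ge\frac1{7N}.$$
Finally, fix all classical randomness at a value that attains this bound. ∎

### 2. Contraction along the chain

First consider one pair $(V,W)$. Let $\Psi=(\Psi_{xy})_{x,y\le N}$ have entries in $\mathcal H_V\otimes\mathcal H_W\otimes\mathcal K$, where $\mathcal K$ is arbitrary and may contain a query index $b$. Queries do not act on $x$ or $y$. Define three quadratic forms, which we identify with their operators:
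$$A(\Psi)=\Big\|\sum_{x,y,e}V_{xe}W_{ye}^*\Psi_{xy}\Big\|^2,\qquad K(\Psi)=\sum_{y,z}\Big\|\sum_{x,e}V_{xe}W_{ze}^*\Psi_{xy}\Big\|^2,$$
$$X(\Psi)=\sum_{x,x',y,e}\langle V_{xe}^*\Psi_{x'y},V_{x'e}^*\Psi_{xy}\rangle .$$
Thus $X=1-(P^V)^{\mathsf T}$, acting on the index $x$. We want to bound $A$. The next lemma shows that $K$ controls the growth of $A$, that $X$ controls $K$, and that $X$ grows slowly.

**Lemma 2.** *Let $\Psi$ be a unit vector with good shapes in both factors, and let $\Delta$ denote the change of a form under one query.*

*(i) Under $\mathbf W$, we have $\Delta X=0$ and $\Delta A\le\frac2N\Delta K$.*

*(ii) Under $\mathbf V$, we have $\Delta A=\Delta K=0$ and $\Delta X\le32/N^2$.*

*(iii) $K(\Psi)\le X(\Psi)+6r/N$.*

*(iv) If $\Psi_{xy}=0$ for all $x\ne1$, then $K(\Psi)\le X(\Psi)+8\varepsilon$.*

*Proof.* The vanishing increments follow because the query is an isometry that commutes with the operators defining the form.

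(i) Put $\chi_y=\sum_{x,e,b}V_{xe}R^W_{be}\Psi_{xy,b}$. By (4) and Lemma 1(b), and because $P^W$ is a projection,
$$\Delta A=\sum_a\Big\|\kappa_W^{-1}\sum_yP^W_{ay}\chi_y\Big\|^2\le\sum_y\|\kappa_W^{-1}\chi_y\|^2,$$
$$\Delta K=\sum_{a,y,z}\|\kappa_W^{-1}P^W_{az}\chi_y\|^2=\sum_y\|\kappa_W^{-1/2}\chi_y\|^2 .$$
Now use $\kappa_W\ge N/2$.

In the remaining parts we absorb $y$ into $\mathcal K$.

(ii) Put $\chi_{xe}=\kappa_V^{-1}\sum_bR^V_{be}\Psi_{x,b}$. Lemma 1(a,c) gives $\|\chi\|\le4/N$. By (4) and Lemma 1(b),
$$\Delta X=\sum_{a,x,x',e}\langle P^V_{ax}\chi_{x'e},P^V_{ax'}\chi_{xe}\rangle=\langle\chi,(P^V)^{\mathsf T}\chi\rangle\le32/N^2 .$$

(iii) We have $1-K(\Psi)=\|R^W\mathbf V^{\mathsf T}\Psi\|^2$. Split $\Psi$ into orthogonal parts $\Psi^{\lambda\mu\omega}$. Here $\lambda$ is the shape in $V$, $\omega$ is the shape in $W$, and $L^V$ equals the content $c$ of the box $\mu/\lambda$.

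Put $\Psi^{\mu\omega}=\sum_\lambda\Psi^{\lambda\mu\omega}$. By (F2), the vector $\chi^{\mu\omega}=R^W\mathbf V^{\mathsf T}\Psi^{\mu\omega}$ has entries in $\mathcal H_\mu\otimes\mathcal H_\omega$. By the definition of $R^W$,
$$\chi^{\mu\omega}=\mathbf V^{\mathsf T}\Psi^{\mu\omega}+\mathbf W^{\mathsf T}\Xi,\qquad \Xi=-(\mathbf W^{\mathsf T})^*\mathbf V^{\mathsf T}\Psi^{\mu\omega}.$$

Apply (3) to the $2N\times N$ matrix obtained by stacking $V$ on $W$, and to the vector $(\Psi^{\mu\omega},\Xi)$. By (F1), the shapes of this vector have at most $2r+1\le3r$ rows. So (F2) gives
$$\|\chi^{\mu\omega}\|_{\rm F}^2\ge(N-3r)\|\Psi^{\mu\omega}\|_{\rm F}^2 .$$
Divide by $(N)_\mu(N)_\omega$, use (F3), and sum over $\mu$ and $\omega$:
$$1-K(\Psi)\ge(N-3r)\sum_{\lambda,\mu,\omega}\frac{\|\Psi^{\lambda\mu\omega}\|^2}{N+c}\ge\Big(1-\frac{3r}N\Big)\langle\Psi,(P^V)^{\mathsf T}\Psi\rangle .$$
The last step uses Lemma 1(c) and $\kappa_V\le N$. Since $(P^V)^{\mathsf T}=1-X\preceq2$, the claim follows.

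(iv) Put $\chi_e=V_{1e}^*\Psi_1$. By Lemma 1(b),
$$K(\Psi)=\sum_{e,e'}\langle\Psi_1,V_{1e'}^*V_{1e}(1-R^W)_{e'e}\Psi_1\rangle=\langle\chi,(1-(R^W)^{\mathsf T})\chi\rangle+\langle\Psi_1,\kappa_V^{-1}P^V_{11}Y\Psi_1\rangle,$$
where
$$Y=\sum_{e,e'}\big((R^V)^{\mathsf T}\big)_{e'e}\otimes(1-R^W)_{e'e}.$$
The first term is at most $\|\chi\|^2=X(\Psi)$, since $(R^W)^{\mathsf T}\succeq0$.

The operator $Y$ is the expectation of $(R^V)^{\mathsf T}\otimes(1-R^W)$ in the vector $\sum_e|ee\rangle$. Since $0\preceq(R^V)^{\mathsf T}\preceq2$, we get $0\preceq Y\preceq2(N-\kappa_W)\preceq4T/N$. So the second term is at most $8\varepsilon$. ∎

*Proof of Proposition 2.* Give pair $i$ its own indices $x_i,y_i$, with $x_1$ restricted to the value $1$. Let $\Omega$ be the sum of the basis vectors satisfying $x_1=y_q=1$ and $y_i=x_{i+1}$ for $i<q$. Then $\|\Omega\|^2=N^{q-1}$.

The observable $Z$ acts only on the experiment's registers, so $Z\Psi_T$ is a polynomial. Therefore
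$$|\mathbb E[ZF]|^2=|\langle Z\Psi_T,F\Psi_T\rangle|^2\le\|\Pi^{\otimes2q}F\Psi_T\|^2=\Big(\bigotimes_iA^{(i)}\Big)(\Omega\otimes\Psi_T).\tag{5}$$

Put $\delta_1=8\varepsilon$ and $\delta_i=6r/N$ for $i>1$. Define
$$\Phi_s^{(i)}=A^{(i)}+\frac2N\Big(X^{(i)}-K^{(i)}+\delta_i+\frac{32(T-s)}{N^2}\Big),\qquad\Phi_s=\bigotimes_i\Phi^{(i)}_s .$$
After compression to good shapes, Lemma 2 gives, for $0\le s<T$,
$$0\preceq A^{(i)}\preceq\Phi_{s+1}^{(i)}\preceq\Phi_s^{(i)},\qquad \mathbf V_i^*\Phi^{(i)}_{s+1}\mathbf V_i\preceq\Phi_s^{(i)},\qquad\mathbf W_i^*\Phi^{(i)}_{s+1}\mathbf W_i\preceq\Phi_s^{(i)} .$$

A query $\mathcal O$ is a direct sum, over orthogonal subspaces of the experiment's registers, of the maps $\mathbf V_i$, $\mathbf W_i$ and the identity. Each summand acts on at most one pair. Inequalities between positive operators can be tensored, so
$$G\mathcal O^*\Phi_{s+1}\mathcal OG\preceq G\Phi_sG,\qquad G\Big(\bigotimes_iA^{(i)}\Big)G\preceq G\Phi_TG.\tag{6}$$
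The fixed isometries between queries do not affect any of these forms.

On the whole space, $\|A\|\le N^2$, $\|K\|\le1$ and $\|X\|\le N$. Thus $\|\Phi_s\|\le(2N^2)^q$. Applying an inequality in (6) to $\Omega\otimes\Psi_s$ in place of its good part therefore costs at most $4(2N^2)^qN^{q-1}\beta$. The $T+1$ applications cost at most $N^{7q}\beta$ in total. So (5) is at most $\Phi_0(\Omega\otimes\Psi_0)+N^{7q}\beta$.

Finally, $\Psi_0$ is a constant polynomial, and $A$, $K$ and $X$ annihilate constants. Hence
$$\Phi_0(\Omega\otimes\Psi_0)=N^{q-1}\prod_{i=1}^q\frac2N(\delta_i+32\varepsilon)=\frac{80\varepsilon}N\Big(\frac{12r}N+64\varepsilon\Big)^{q-1}.\qquad∎$$

### 3. Limited coherence produces few rows

*Proof of Proposition 3.* Fix one of the $2q$ blocks and call it $V$. We shift its entries by fermionic variables. The shift greatly increases the norm of a polynomial with many rows, but barely changes the norm of a short run.

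Take two copies of the exterior algebra of $\mathbb C^N$, truncated at degree $p$. Let $\theta_a$ be the creation operators on the first tensor factor and $\eta_b$ those on the second. The operators $\zeta_{ab}=\theta_a\otimes\eta_b$ commute with one another. So we may define
$$\widetilde\Psi_s=\Psi_s(V+\sigma\zeta)|\mathrm{vac}\rangle,\qquad\sigma=\frac1{h\sqrt{Np}} .$$

**Lower bound on the shifted norm.** For a polynomial $f$, the fermionic degree-$p$ part of $f(V+\sigma\zeta)|\mathrm{vac}\rangle$ has squared norm
$$\sigma^{2p}\sum_{I,J}\|\det(\partial_{IJ})f\|^2.$$
This form is invariant under the row and column actions, so different shapes contribute separately.

Suppose $f\in\mathcal H_\lambda$ and $\lambda$ has exactly $r+1$ rows. The eigenvalue in (F4) is at least $\binom{r+1}pp!\ge(r/2)^p$. The derivatives remove $p$ boxes, each with $N+c\ge N/2$. By (F3), the form is at least $(\sigma^2rN/4)^p\|f\|^2=3^p\|f\|^2$.

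Let $w_s$ be the squared norm of the part of $\Psi_s$ with exactly $r+1$ rows in $V$. We have shown that
$$w_s\le3^{-p}\|\widetilde\Psi_s\|^2.\tag{7}$$

**Upper bound on the shifted norm.** Fix the values of all the blocks. The vector $\widetilde\Psi_s$ is obtained by replacing each query $\mathcal O$ with $\mathcal O+\sigma\Theta H$, where
$$H=\sum_b\eta_b\langle b|,\qquad\Theta=\sum_a\theta_a|a\rangle$$
act on the query index of block $V$. We have $\|H\|\le\sqrt p$ and $\|\Theta\|\le\sqrt N$.

Better bounds hold on unit product vectors $\psi\otimes\phi$, where $\psi$ is on the registers of the current run and $\phi$ is on the archive and the fermions:
$$\|H(\psi\otimes\phi)\|\le1,\qquad\|\Theta^*(\psi\otimes\phi)\|\le1.\tag{8}$$
To see this, take the Schmidt decomposition of the block-$V$ component of $\psi$ between the query index and the other registers of the run. Then use that a creation or annihilation operator of a unit vector has norm at most $1$.

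Every run starts from such a product vector, which we normalize. At any point in the run, write the shifted vector as $\chi=\psi\otimes\phi+\tau$, where $\psi$ follows the unshifted circuit. By (8), one query increases $\|\tau\|$ to at most $(1+1/h)\|\tau\|+\sigma\sqrt N$. There are at most $h$ queries, so throughout the run
$$\|\tau\|\le2h\sigma\sqrt N=2/\sqrt p .$$
Consequently $\|H\chi\|\le3$ and $\|\Theta^*\mathcal O\chi\|\le1+2\sqrt{N/p}\le3\sqrt{N/p}$. One query therefore increases the squared norm by at most
$$2\sigma\|\Theta^*\mathcal O\chi\|\,\|H\chi\|+\sigma^2N\|H\chi\|^2\le\frac{18}{hp}+\frac9{h^2p}\le\frac{27}{hp}.$$
So the first $j$ queries of any run multiply the squared norm by at most $e^{27j/(hp)}$.

The instrument after a run preserves the sum of the squared norms of its branches. Induction on the tree gives $\|\widetilde\Psi_s\|^2\le e^{27s/(hp)}$. This holds for all values of the blocks, and hence also after the Haar average.

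**Conclusion.** A query never removes a row, and it adds at most one. So at step $s$, the squared norm of the part with more than $r$ rows in $V$ grows by at most $w_s$. By (7), it never exceeds $T3^{-p}e^{27T/(hp)}$. Summing over the $2q$ blocks proves the proposition. ∎

### 4. Reconstruction from forward evolution

The estimator multiplies independent unbiased estimates, in the manner of the shadow protocols of [4, 5].

*Proof of Theorem 3.* Put $Q=UMU^\dagger$, $Q_\pm=(1\pm Q)/2$ and $u_0=U|\mathbf 0\rangle$. Then
$$C_m=\langle u_0|B(QB)^q|u_0\rangle.$$

We use pure-state tomography [6, 24]. With $O(d)$ nonadaptive single-copy measurements in random bases, it returns a unit vector $\tilde u$ within any fixed distance of $u$, up to phase, with any fixed confidence. First use it to replace $u_0$ by a vector within distance $1/20$, with probability $0.95$. This changes $C_m$ by at most $1/10$.

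Next, make the tomography covariant by conjugating it with a Haar-random unitary, and choose its mean fidelity to be at least $3/4$. Then
$$\mathbb E[\tilde u\tilde u^\dagger]=\alpha uu^\dagger+(1-\alpha)1/d$$
for a known $\alpha\ge1/2$. Draw $\psi_\pm$ uniformly from the $\pm1$ eigenspaces of $M$, and let $\tilde u_\pm$ be the estimates of $U\psi_\pm$. The matrix
$$\widetilde Q=\frac d{2\alpha}\big(\tilde u_+\tilde u_+^\dagger-\tilde u_-\tilde u_-^\dagger\big)$$
has mean $Q$ and costs $O(d)$ queries.

The law of each $\tilde u_\pm$ is invariant under all unitaries commuting with $Q$. Its components in the two eigenspaces of $Q$ therefore have independent uniform directions, given their lengths. The second moments of a uniform unit vector give, for every matrix $Y$,
$$\mathbb E|\mathrm{tr}(Y\widetilde Q)|^2\le c_1\sum_{E\in\mathcal E}|\mathrm{tr}(YE)|^2.\tag{9}$$
Here $c_1$ is an absolute constant, and $\mathcal E$ consists of $Q_+$, $Q_-$ and the $d^2$ matrix units.

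Replace each of the $q$ occurrences of $Q$ by an independent average of $k$ copies of $\widetilde Q$. The error is a sum of uncorrelated terms, one for each nonempty set $S$ of positions at which $Q$ is replaced by its fluctuation.

Apply (9) at each position in $S$. Summing over matrix units at $j\ge1$ of these positions cuts the chain into $j+1$ pieces and gives the product of their squared Hilbert–Schmidt norms. The two end pieces contribute at most $1$ each, and each inner piece at most $d$. For $j=0$ the contribution is at most $1$. So the term for $S$ has second moment at most $(3c_1/k)^{|S|}d^{|S|-1}$, and the total variance is at most
$$d^{-1}(1+3c_1d/k)^q.$$

Since $q\le n$, we have $(d/1000)^{1/q}-1\ge d^{1/q}/3000$ for large $n$. Thus some $k=O(d^{1-1/q})$ makes the variance at most $10^{-3}$. By Chebyshev's inequality, this error exceeds $1/6$ with probability less than $0.04$. The total error is then below $1/3$ with probability at least $0.9$, and the cost is $O(qkd)=O(m\,d^{2-1/(m-1)})$. ∎

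## References

[1] J. Cotler, T. Schuster and M. Mohseni, *Information-theoretic hardness of out-of-time-order correlators*, arXiv:2208.02256.

[2] Google Quantum AI and Collaborators, *Observation of constructive interference at the edge of quantum ergodicity*, Nature **646**, 825 (2025).

[3] B. Vermersch, A. Elben, L. M. Sieberer, N. Y. Yao and P. Zoller, *Probing scrambling using statistical correlations between randomized measurements*, Phys. Rev. X **9**, 021061 (2019).

[4] R. J. Garcia, Y. Zhou and A. Jaffe, *Quantum scrambling with classical shadows*, arXiv:2102.01008.

[5] Z. Li, C. Yi, Y. Zhou and H. Zhu, *Nearly query-optimal classical shadow estimation of unitary channels*, arXiv:2410.14538.

[6] J. Haah, R. Kothari, R. O'Donnell and E. Tang, *Query-optimal estimation of unitary channels in diamond distance*, FOCS 2023.

[7] T. Schuster, J. Haferkamp and H.-Y. Huang, *Random unitaries in extremely low depth*, arXiv:2407.07754.

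[8] E. Tang and J. Wright, *Amplitude amplification and estimation require inverses*, arXiv:2507.23787.

[9] R. R. Allen, M. C. Caro, Y. Chen, T. Gur and A. Lowe, *The power of time reversal in Hamiltonian property testing*, arXiv:2610.04996.

[10] Z. Du, X. Ma, V. Vedral and J. Sun, *Exponential advantage in quantum observation with one extra qubit*, arXiv:2611.30876.

[11] K. Chen, N. Yu and Z. Zhang, *Approximation does not help in quantum unitary time-reversal*, arXiv:2507.05736.

[12] S.-H. Chiew, A. Angrisani and Z. Holmes, *The complexity of dynamical correlators: operator shadows and exponential learning separations*, arXiv:2607.15493.

[13] S. Aaronson and A. Ambainis, *Forrelation: a problem that optimally separates quantum from classical computing*, STOC 2015.

[14] J. Kilian, *Founding cryptography on oblivious transfer*, STOC 1988.

[15] F. Ma and H.-Y. Huang, *How to construct random unitaries*, arXiv:2410.10116.

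[16] B. Foxman, A. Lombardi, F. Ma, B. Nehoran and J. Wright, *Quantum lazy sampling and path recording for any group*, arXiv:2606.30281.

[17] A. Kitaev and J. Watrous, *Parallelization, amplification, and exponential time simulation of quantum interactive proof systems*, STOC 2000.

[18] J. Miyazaki, A. Soeda and M. Murao, *Complex conjugation supermap of unitary quantum maps and its universal implementation protocol*, Phys. Rev. Research **1**, 013007 (2019).

[19] *Transposing an unknown unitary takes $\Theta(d\log d)$ queries*, arXiv:2612.48615.

[20] R. Goodman and N. R. Wallach, *Symmetry, Representations, and Invariants* (Springer, 2009).

[21] J. Faraut and A. Korányi, *Function spaces and reproducing kernels on bounded symmetric domains*, J. Funct. Anal. **88**, 64 (1990).

[22] A. Okounkov and G. Olshanski, *Shifted Schur functions*, arXiv:q-alg/9605042.

[23] H. Upmeier, *Toeplitz operators on bounded symmetric domains*, Trans. Amer. Math. Soc. **280**, 221 (1983).

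[24] M. Guţă, J. Kahn, R. Kueng and J. A. Tropp, *Fast state tomography with optimal error bounds*, J. Phys. A **53**, 204001 (2020).
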